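# ON LOCAL REDUCTION OF SMOOTH TRILEVEL DYNAMIC OPTIMIZATION PROBLEMS TO BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Shao's trilevel dynamic optimization problem, a follower B responds to the leader, and a follower C responds to the leader and to B. We ask how many states a single follower needs in order to give the same response as B and C together. We assume $C^\infty$ data, fixed initial states and controls near an interior reference process. Every follower, including the new one, has a coercive second variation, and the new one may have extra controls. If B and C have $m_B$ and $m_C$ states, then $m_B+m_C+\min\{m_B,m_C\}$ states suffice, and for an open dense set of data no smaller number does. For linear-quadratic data, or if an arbitrarily small error is allowed, $m_B+m_C$ states suffice. We also find the generic number for nondegenerate systems of followers coupled along any directed graph.

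*Key Words and Phrases:* trilevel dynamic optimization problems, representative follower, Hamiltonian realization, state dimension, potential differential games.

## 1. Introduction

We study the trilevel dynamic optimization problem $(TDOP)$ of Shao (1999). The leader A announces a control $u$. The player B, whose state lies in $R^{m_B}$, solves

$$\begin{array}{lll} P_B[u]: & Minimize: & \int_0^1 G_B(t,y_B,u,v_B)\,dt+g_B(y_B(1))\\ & subject\ to: & \dot y_B=\varphi_B(t,y_B,u,v_B),\quad y_B(0)\in C_B,\quad v_B(t)\in U_B(t).\end{array}$$

The player C, whose state lies in $R^{m_C}$, then solves

$$\begin{array}{lll} P_C[u,v_B]: & Minimize: & \int_0^1 G_C(t,y_C,u,v_B,v_C)\,dt+g_C(y_C(1))\\ & subject\ to: & \dot y_C=\varphi_C(t,y_C,u,v_B,v_C),\quad y_C(0)\in C_C,\quad v_C(t)\in U_C(t).\end{array}$$

The leader solves an optimal control problem $P_A$ over the resulting triples $(u,v_B,v_C)$.

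The followers enter $P_A$ only through their response $u\mapsto(v_B,v_C)$. If one optimizing player gives the same response, then $(TDOP)$ becomes a bilevel problem of the kind treated by Ye (1995, 1997), with the leader's data unchanged. In Shao's economic interpretation, this player is a representative agent for the consumers and the firms. *Does such a player exist, and how many states does he need?*

We answer this locally, for smooth data, fixed initial states and inactive control constraints. All followers, including the representative, are required to have coercive second variations. The representative may have extra controls. One might expect the answer to be $m_B+m_C$, and this number does suffice for linear-quadratic data and for approximation to any accuracy. We prove, however, that for an open dense set of data the exact answer is

$$m_B+m_C+\min\{m_B,m_C\}. \tag{1.1}$$

For instance, two scalar followers with convex quartic costs can require three states (Example 5.5).

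More generally, let followers with $m_1,\dots,m_k$ states influence one another along a directed graph, and let their equilibrium be nondegenerate. Then the generic answer is

$$2\sum_{j=1}^k m_j-\max_I\sum_{j\in I}m_j, \tag{1.2}$$

where $I$ ranges over the sets of followers such that no directed path of positive length starts and ends in $I$.

Several lines of work are close to this question. The theory of potential differential games identifies special games whose open-loop equilibria solve one optimal control problem; see Dragone et al. (2008) and Fonseca-Morales and Hernández-Lerma (2018). Aussel, Salas and Schmidt (2026) turn every optimistic static problem with several followers into a bilevel problem. They do so by giving the leader a copy of the followers' variables and a coupling constraint, whereas we leave the leader unchanged.

It is also classical that any differential equation becomes part of a Hamiltonian system when its variables are doubled. This appears in Bateman (1931), in the Hamiltonian extension of Crouch and van der Schaft (1987), and in the open-loop Stackelberg conditions (see Başar and Olsder (1999)). Our upper bound is a partial doubling of this kind. The main result is the matching lower bound, which determines exactly how much of the doubling can be avoided. We know of no earlier bound of this type.

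Section 2 states both bounds and proves the upper one. Section 3 shows that the hypothesis of the lower bound is generic, and Section 4 returns to $(TDOP)$. The lower bound is proved in Section 5.

## 2. Network of Followers

Let $\Gamma$ be a directed graph without loops on $\{1,\dots,k\}$. We write $i\preceq j$ if $i=j$ or there is a directed path from $i$ to $j$. Follower $j$ chooses $v_j$ in the problem

$$\begin{array}{lll} P_j: & Minimize: & \Theta_j(u,v):=\int_0^1 G_j(t,y_j,u,v)\,dt+g_j(y_j(1))\\ & subject\ to: & \dot y_j=\varphi_j(t,y_j,u,v),\quad y_j(0)\ \text{given}.\end{array}$$

Here $u(t)\in R^n$, $y_j(t)\in R^{m_j}$, $v_j(t)\in R^{n_j}$ and $v=(v_1,\dots,v_k)$. All dimensions are positive. The functions $G_j$ and $\varphi_j$ involve $v_i$ only if $i=j$ or $i\to j$. All data are *smooth*, that is, $C^\infty$ in all variables including $t$.

We work near a smooth reference process at which every follower satisfies his first-order conditions, with costate $p_{j*}$. By translation, this process is $(u,v,y)=0$. Put $S_j(t,y_j)=g_j(y_j)-\langle\nabla g_j(0)+p_{j*}(t),y_j\rangle$. Adding the total time derivative of $S_j$ to $G_j$ and dropping $g_j$ changes $\Theta_j$ by a constant and makes the reference costate zero. Hence we always assume that

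$$g_j=0,\quad y_j(0)=0,\quad\text{and}\quad \varphi_j=0,\ \ \nabla_{(y_j,v_j)}G_j=0\ \text{ at }(t,0,0,0). \tag{2.1}$$

Let $M=\sum m_j$, $z_j=(y_j,p_j)\in E_j:=R^{2m_j}$ and $E=\bigoplus E_j$. We write $J\nabla f=(\nabla_pf,-\nabla_yf)$, and we denote values of $u$ by $a$. Put

$$h_j(t,z_j,a,v)=\langle p_j,\varphi_j\rangle-G_j.$$

We assume the following.

(A1): The second variation of each $\Theta_j$ with respect to $v_j$ at $0$ is coercive on $L^2$.

(A2): The block matrix $(\partial^2G_j/\partial v_j\partial v_i)_{j,i}$ is invertible at $(t,0,0,0)$ for every $t$.

By (A2), the equations $\nabla_{v_j}h_j=0$ $(j=1,\dots,k)$ have a unique local solution $v=r(t,z,a)$, which is smooth. Set $X_j(t,z,a)=(J\nabla_{z_j}h_j)(t,z_j,a,r(t,z,a))$. The optimality system is

$$\dot z=X(t,z,u(t)),\qquad y(0)=0,\quad p(1)=0. \tag{2.2}$$

(A3): The linearization of (2.2) at $z=0$, with $u=0$, has only the zero solution.

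A network satisfying (A1)-(A3) is called *regular*. We record three elementary facts.

(a) By the implicit function theorem, for small $\|u\|_{L^\infty}$ the system (2.2) has a unique solution $z_u$ in a fixed small ball, and $\|z_u\|_{L^\infty}=O(\|u\|_{L^\infty})$. By uniqueness and the Arzelà–Ascoli theorem, $z_u$ is also continuous in $u$ for the $L^1$ norm. We call

$$v[u](t)=r(t,z_u(t),u(t))$$

the *response*. Take small closed balls about $0$ as control sets. By (A1), $\Theta_j$ is then strictly convex in $v_j$ for small $u$, so $v_j[u]$ is the unique optimal control of follower $j$ against the others. Thus $v[u]$ is the only open-loop equilibrium near $0$. If $\Gamma$ is acyclic, it is the unique outcome when the followers optimize in turn.

(b) If $\Gamma$ is acyclic, then (A1) implies (A2) and (A3). Indeed, the matrix in (A2) is block triangular with positive definite diagonal blocks. Suppose that a solution of the linearized system vanishes for all $i\preceq j$, $i\ne j$. Then the variation of $v_j$ lies in the kernel of the second variation, so it is zero. Hence the variations of $y_j$ and $p_j$ vanish too, and (A3) follows by induction.

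(c) Call a vector field $V=(V_1,\dots,V_k)$ near $0\in E$ *triangular* if

- each $V_j$ depends only on the $z_i$ with $i\preceq j$, and
- whenever $j$ lies on no cycle, $V_j=J\nabla_{z_j}f$ for a function $f$ of these variables.

Then $X(t,\cdot,a)$ is triangular. Indeed, the equations $\nabla_{v_i}h_i=0$, $i\preceq j$, form a closed subsystem with invertible Jacobian. So $r_j$ and $X_j$ depend only on the $z_i$, $i\preceq j$. If $j$ lies on no cycle, then $r_i$ does not involve $z_j$ when $i\to j$. Since $\nabla_{v_j}h_j=0$, we get

$$X_j=J\nabla_{z_j}H_j,\qquad H_j(t,z,a):=h_j(t,z_j,a,r(t,z,a)). \tag{2.3}$$

The triangular fields form a Lie algebra. This follows from $[V,V']_j=\sum_{i\preceq j}(\partial_{z_i}V'_j\,V_i-\partial_{z_i}V_j\,V'_i)$, because for $j$ on no cycle the factors $V_i,V'_i$ with $i\neq j$ do not involve $z_j$.

A *representative* of the network is a regular network with one follower, whose control is $(v,v')$ and whose response to every small $u$ has first component $v[u]$. The extra control $v'$ may have any dimension. Let $\mu$ be the least state dimension of a representative.

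A set $I\subset\{1,\dots,k\}$ is *free* if no directed path of positive length, closed or not, starts and ends in $I$. The empty set is free. Put

$$\alpha=\max\Big\{\sum_{j\in I}m_j:\ I\text{ is free}\Big\}.$$

### 2.1. Necessary number of states

Consider the fields $Z_a=\partial_t+X(t,z,a)\cdot\partial_z$. Let $\mathcal L$ be the smallest Lie algebra that contains all $\partial_a^\beta Z_a|_{a=0}$ with $|\beta|\ge1$ and is stable under bracketing with $Z_0$. This is a version of the strong accessibility algebra of Sussmann and Jurdjevic (1972). Its elements have no $\partial_t$ component, and by (c) they are triangular at each time.

Let $q=4M$, and let $\mathcal X$ be the space of triangular polynomial fields of degree at most $q$. We say that the *rank condition* holds if, for some $t_0\in(0,1)$:

(R1): Every element of $\mathcal X$ is the Taylor polynomial of degree $q$ at $z=0$ of an element of $\mathcal L$ at time $t_0$.

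(R2): For each $j$ there is $\beta$, $|\beta|\ge0$, with $\partial_{z_j}\partial_a^\beta r_j(t_0,0,0)\ne0$.

Call a measurable control $u$ *$\delta$-rich* if $|u(t)|<\delta$ and, for a dense set of points $a$ of the ball $|a|<\delta$, the set $\{t:u(t)=a\}$ has positive measure in every interval. Such controls exist. For each rational interval and each rational $a$ in the ball, choose a nowhere dense compact subset of the interval with positive measure, disjoint from those chosen before. Put $u=a$ on it, and put $u=0$ outside all these sets.

Our main theorem shows that the response to one such control already forces the lower bound.

THEOREM 2.1. *Let a regular network satisfy the rank condition. Then there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and let $u$ be $\delta$-rich. Let $\zeta:[0,1]\to R^{2m}$ be absolutely continuous. Let $K(t,\zeta,a)$ and $\rho(t,\zeta,a)$ be smooth for $(t,\zeta)$ near its graph and $|a|<\delta$. If*

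$$\dot\zeta=J\nabla_\zeta K(t,\zeta,u(t)),\qquad \rho(t,\zeta(t),u(t))=v[u](t)\quad a.e., \tag{2.4}$$

*then $m\ge2M-\alpha$. In particular, $\mu\ge2M-\alpha$.*

The proof is postponed to Section 5.

REMARK. (i) No boundary condition occurs in (2.4). So the bound also holds for a substitute follower with any initial set, terminal cost or endpoint constraint, provided his maximum principle has a smooth maximized Hamiltonian and a smooth maximizer.

(ii) Rich controls are only a device. By the $L^1$ continuity in (a), two regular networks whose responses agree for small smooth controls agree for all small measurable controls.

### 2.2. Sufficient number of states

THEOREM 2.2. *Let the network be regular and let $I$ be free. Then there is a representative with $2M-\sum_{i\in I}m_i$ states. Hence $\mu\le2M-\alpha$.*

We first convert Hamiltonian boundary value problems into followers.

LEMMA 2.3. *Let $\Lambda_0,\Lambda_1$ be Lagrangian subspaces of $R^{2m}$, and let $K,\rho$ be smooth. Suppose that for $u=0$ the problem*

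$$\dot\zeta=J\nabla_\zeta K(t,\zeta,u(t)),\qquad\zeta(0)\in\Lambda_0,\quad\zeta(1)\in\Lambda_1 \tag{2.5}$$

*has a solution $\zeta_*$ with $\rho(t,\zeta_*(t),0)=0$, and that its linearization at $\zeta_*$ has only the zero solution. Let $\zeta_u$ be the solution near $\zeta_*$ for small $u$. Then there is a regular follower with $m$ states whose response has first component $\rho(t,\zeta_u(t),u(t))$.*

PROOF. Let $\Phi_t$ be the flow for $u=0$. The Lagrangian manifolds $\Lambda_0$ and $\Phi_1^{-1}(\Lambda_1)$ are transversal at $\zeta_*(0)$. In canonical coordinates centered there with $\Lambda_0=\{y=0\}$, the second one is a graph $p=\nabla S(y)$. Subtracting $\nabla S(y)$ from $p$, we get a canonical chart $\kappa$ in which the two manifolds are $\{y=0\}$ and $\{p=0\}$.

Put $\Sigma_t(y,p)=(y+tp,p)$ and $\Psi_t=\Sigma_t\circ\kappa\circ\Phi_t^{-1}$. The canonical maps $\Psi_t$ carry (2.5) to the system with boundary conditions $y(0)=0$, $p(1)=0$ and Hamiltonian

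$$\tilde K(t,y,p,a)=\tfrac12|p|^2+\big(K(t,\cdot,a)-K(t,\cdot,0)\big)\big(\Psi_t^{-1}(y,p)\big).$$

For small $a$, the equation $v'=\nabla_p\tilde K$ has a smooth local solution $p=P(t,y,a,v')$. Define

$$L=\langle P,v'\rangle-\tilde K(t,y,P,a),\qquad\tilde\rho=\rho(t,\Psi_t^{-1}(y,P),a),$$

and consider the follower

$$\begin{array}{ll} Minimize: & \int_0^1\big(L(t,y,u,v')+\tfrac12|v-\tilde\rho(t,y,u,v')|^2\big)dt\\ subject\ to: & \dot y=v',\quad y(0)=0.\end{array}$$

For $u=0$ we have $L=\frac12|v'|^2$ and $\tilde\rho(t,0,0,0)=0$. So (2.1) holds, and the second variation is $\|v'\|_{L^2}^2+\|v-Tv'\|_{L^2}^2$ for a bounded operator $T$. This form is coercive, and the follower is regular by (b).

His stationarity equations are $v=\tilde\rho$ and $p=P$, and his maximized Hamiltonian is $\tilde K$. Hence his optimality system is the transform of (2.5). □

PROOF OF THEOREM 2.2. Let $D$ be the set of ends of paths of positive length starting in $I$. Since $I$ is free, $D\cap I=\emptyset$. Let $S$ be the set of the remaining indices. Then $X_S$ depends only on $z_S$. For $i\in I$, the function $H_i$ of (2.3) depends only on $(z_S,z_i)$.

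For $j\notin I$ introduce a variable $w_j\in R^{2m_j}$ canonically conjugate to $z_j$. For $i\in I$ keep the canonical pair $z_i=(y_i,p_i)$. This phase space has dimension $2(2M-\sum_Im_i)$. The Hamiltonian

$$K=\sum_{i\in I}H_i(t,z,a)+\sum_{j\notin I}\langle w_j,X_j(t,z,a)\rangle$$

gives the equations

$$\begin{aligned}&\dot z_S=X_S,\qquad \dot z_I=X_I+J(\partial_{z_I}X_D)^{\top}w_D,\qquad\dot z_D=X_D,\\ &\dot w_D=-(\partial_{z_D}X_D)^{\top}w_D,\\ &\dot w_S=-(\partial_{z_S}X_S)^{\top}w_S-(\partial_{z_S}X_D)^{\top}w_D-\nabla_{z_S}\textstyle\sum_IH_i.\end{aligned}$$

We impose $y(0)=0$, $p(1)=0$, $w_j(0)\perp\{y_j=0\}$ and $w_j(1)\perp\{p_j=0\}$. These conditions define Lagrangian subspaces at both ends.

For the linearization of (2.2), the shooting matrix $p(0)\mapsto p(1)$ is invertible by (A3). It is block triangular in the order $S,I,D$. So the linear boundary value problems of the diagonal blocks $S$ and $D$ are uniquely solvable. So are their adjoint problems, which are the homogeneous problems for $w_S$ and $w_D$ at $z=0$, $u=0$.

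Consequently, for small $u$ we obtain a solution by taking $w_D=0$ and $z=z_u$, and solving the linear problem for $w_S$. This solution depends continuously on $u$. In its linearization for $u=0$, the variation of $w_D$ vanishes first, then that of $z$ by (A3), and then that of $w_S$. Lemma 2.3 with $\rho=r$ completes the proof. □

## 3. Rank Condition

Fix $\Gamma$ and all dimensions. We give the regular networks satisfying (2.1) the $C^\infty$ topology of their data on a fixed compact neighborhood of the reference process.

For a function $f$ of the $z_i$, $i\preceq j$, let $V^j_f$ be the triangular field whose $j$-th component is $J\nabla_{z_j}f$ and whose other components vanish.

LEMMA 3.1. *There is a regular network satisfying the rank condition at every $t_0$.*

PROOF. It suffices to treat scalar controls. In general we use their first components, and add to $G_j$ the squares of the other components of $v_j$.

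Number the coordinates of $E$ as $x_1,\dots,x_{2M}$, and put $b=q+2$. With $\nu$ running over the coordinates of $E_j$, let

$$\lambda_j=\sum_\nu a^{b^\nu}x_\nu,\qquad\sigma_j=\sum_\nu a^{b^{2M+\nu}}x_\nu,$$

$$h_j=e^{v_j}\Big(\lambda_j+1-v_j+\frac1k\sum_{i\to j}v_i\Big)+\sigma_j\sum_{i\to j}e^{v_i}.$$

Since $h_j$ is affine in $p_j$, it defines $\varphi_j$ and $G_j$. Conditions (2.1) and (A1) are immediate.

The stationarity equations are $v_j-\frac1k\sum_{i\to j}v_i=\lambda_j$. By the Neumann series, (A2) holds and $r_j=\sum_ic_{ji}\lambda_i$, where $c_{ji}>0$ if $i\preceq j$ and $c_{ji}=0$ otherwise. This gives (R2). Moreover,

$$X_j=c_{jj}^{-1}J\nabla_{z_j}e^{r_j}+\Big(\sum_{i\to j}e^{r_i}\Big)J\nabla_{z_j}\sigma_j.$$

This vanishes for $a=0$, so (A3) holds.

For a multi-index $\gamma$, put $N(\gamma)=\sum\gamma_\nu b^\nu$. Then $e^{r_j}=\sum_\gamma C_{j\gamma}a^{N(\gamma)}x^\gamma$. Here $C_{j\gamma}>0$ if $x^\gamma$ involves only the $z_i$ with $i\preceq j$, and $C_{j\gamma}=0$ otherwise.

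The Taylor polynomial of $X$ of degree $q$ in $z$ is a polynomial in $a$. Its exponents are $N(\gamma)$ with $1\le|\gamma|\le q+1$, and $N(\gamma)+b^{2M+\nu}$ with $|\gamma|\le q$. They are positive, and distinct by uniqueness of expansion in base $b$. Each coefficient is the Taylor polynomial of an element of $\mathcal L$.

Let $j$ lie on no cycle, and let $x^\gamma$ involve $z_j$ and only the $z_i$ with $i\preceq j$. The coefficient of $a^{N(\gamma)}$ is a positive multiple of $V^j_{x^\gamma}$. Indeed, a contribution from a component $l\ne j$ would require $l\preceq j\preceq l$.

Let $j$ lie on a cycle. Then some $i\to j$ satisfies $j\preceq i$. Let $x_\nu$ be a coordinate of $E_j$, and let $x^\gamma$ involve only the $z_l$ with $l\preceq j$. The coefficient of $a^{N(\gamma)+b^{2M+\nu}}$ is then a positive multiple of $x^\gamma V^j_{x_\nu}$.

These fields span $\mathcal X$, which proves (R1). □

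LEMMA 3.2. *The rank condition holds on an open dense set of regular networks.*

PROOF. If the condition holds, this is witnessed by finitely many iterated brackets and multi-indices. It then amounts to the nonvanishing of finitely many polynomials in the Taylor coefficients of $X$ and $r$ at $(t_0,0,0)$. So it is open.

Given a regular network, form the convex combination of its data with those of Lemma 3.1, with weights $1-s$ and $s$. All these data satisfy (2.1), and they are regular for small $s$. Fix $t_0$. The determinant in (A2) at $t_0$ is a polynomial $\Delta(s)$ with $\Delta(0)\Delta(1)\ne0$.

By implicit differentiation, the Taylor coefficients of $r$ and $X$ are polynomials in $s$ divided by powers of $\Delta(s)$. Hence the quantities witnessing the rank condition at $s=1$ are nonzero rational functions of $s$. They do not vanish for small $s>0$. □

## 4. Reduction of (TDOP)

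Consider $(TDOP)$ with smooth data and fixed initial states, near a smooth reference process as in Section 2. Let $U_B$ and $U_C$ be sufficiently small closed balls about the reference controls. The graph is $B\to C$, so $\alpha=\max\{m_B,m_C\}$. Facts (a) and (b), Theorems 2.1 and 2.2, and Lemma 3.2 give the following.

THEOREM 4.1. *In this setting, let B and C satisfy (A1).*

*(i) They have a representative with $m_B+m_C+\min\{m_B,m_C\}$ states. For any leader whose controls stay sufficiently near the reference control in $L^\infty$, the bilevel problem with this follower has the same admissible and optimal triples $(u,v_B,v_C)$ as $(TDOP)$.*

*(ii) If the rank condition holds, as it does for an open dense set of such data, then no representative has fewer states.*

The same results give (1.2).

COROLLARY 4.2. *For every graph and all dimensions, $\mu=2M-\alpha$ on an open dense set of regular networks. In particular, on this set:*

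*(i) $\mu=2M-\max_jm_j$ if the followers move in turn and each responds to all his predecessors, or only to the last of them;*

*(ii) $\mu=2M$ if every follower lies on a cycle, as in a Nash game among $k\geq 2$ followers who all influence one another.*

The extra states cannot be detected by a linear-quadratic or an approximate analysis.

THEOREM 4.3. *Let B and C be as in Theorem 4.1.*

*(i) If their dynamics are linear and their costs quadratic, then $\mu\le m_B+m_C$.*

*(ii) In general, for small $\epsilon>0$ the cost $\Theta_B+\epsilon\Theta_C$, which uses $m_B+m_C$ states, has an $L^\infty$-local minimizer $v^\epsilon[u]$ with coercive second variation. It satisfies $\|v^\epsilon[u]-v[u]\|_{L^\infty}=O(\epsilon)$, uniformly for small $u$.*

PROOF. (i) Here $X=F(t)z+Q(t)a$ for matrices $F,Q$. Let $\Phi_t$ be the fundamental matrix of $F$ and put $\zeta=\Phi_t^{-1}z$. Then $\dot\zeta=\Phi_t^{-1}Q(t)u$. By (A3), the boundary conditions place $\zeta(0)$ and $\zeta(1)$ in complementary subspaces of dimension $M$. Choose a constant symplectic form for which both are Lagrangian. A field independent of $\zeta$ is Hamiltonian for this form, so Lemma 2.3 applies with $m=M$.

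(ii) The critical point equations are

$$\nabla_{v_B}\Theta_B+\epsilon\nabla_{v_B}\Theta_C=0,\qquad\nabla_{v_C}\Theta_C=0.$$

At $(\epsilon,u,v)=0$ their derivative in $v$ is invertible on $L^\infty$, by (A2) and (A3). The implicit function theorem gives $v^\epsilon[u]$ and the estimate.

In the direction $(\eta_B,\epsilon^{-1/2}\eta_C)$, the second variation equals that of $\Theta_B$ in $\eta_B$ plus that of $\Theta_C$ in $\eta_C$, up to $O(\sqrt\epsilon)\|\eta\|_{L^2}^2$. So it is coercive for small $\epsilon$ and $u$. □

REMARK. Some nondegeneracy must be required of the representative. Otherwise $n+2$ states always suffice, with smooth data and a compact initial set. The argument uses Whitney's theorem on zero sets, as Bolte et al. (2024) do for static problems.

Put $s_u(t)=\int_0^t(u,|u|^2)\,d\tau$. The uniform closure of $\{(s_u,z_u):\|u\|_{L^\infty}\le\delta\}$ is compact. It is therefore the image of the Cantor set under a continuous map $c\mapsto(s^c,z^c)$. Choose a smooth $G\ge0$ whose zero set is the compact set of points $(t,c,s^c(t),a,r(t,z^c(t),a))$ with $|a|\le\delta$.

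Let the follower minimize $\int_0^1G(t,c,s,u,v)\,dt$ subject to $\dot c=0$, $\dot s=(u,|u|^2)$ and $s(0)=0$, with $c(0)$ in the Cantor set. The minimum is zero, and it forces $s^c=s_u$ and $v=r(t,z^c,u)$. If $(s_{u_l},z_{u_l})\to(s_u,z^c)$, then $u_l\to u$ weakly in $L^2$ with convergence of norms, hence strongly. So $z^c=z_u$ by (a), and $v=v[u]$.

## 5. Proof of Theorem 2.1

PROOF. We push the symplectic form of $R^{2m}$ down to a skew form on a subspace of $E$. If $m$ is small, this form has large rank. We then show that it is carried by a free set of followers.

We may assume $m<2M$, so that $2m+1\le q$. Conditions (R1) and (R2) are witnessed by finitely many fields and derivatives, and the Taylor polynomials of triangular fields at any point belong to $\mathcal X$. So both conditions persist when $z=0$ is replaced by a nearby point. By (a), we can choose $\delta_0$ so that they hold at $z_u(t_0)$. We translate coordinates so that $z_u(t_0)=0$ and $\zeta(t_0)=0$.

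On the space of $(t,z,\zeta)$, put

$$\hat Z_a=\partial_t+X(t,z,a)\cdot\partial_z+J\nabla_\zeta K(t,\zeta,a)\cdot\partial_\zeta.$$

Form $\hat{\mathcal L}$ from these fields as $\mathcal L$ was formed from the $Z_a$, and let $\mathfrak g$ be its restriction to $t=t_0$. Each $\xi\in\mathfrak g$ is a pair $(X_\xi(z),Y_\xi(\zeta))$ with $Y_\xi$ Hamiltonian, and brackets are taken componentwise. With $\Omega$ the symplectic form of $R^{2m}$, put

$$\omega(\xi,\eta)=\Omega(Y_\xi(0),Y_\eta(0)).$$

The Jacobi identity for Poisson brackets gives

$$\omega([\xi,\eta],\chi)+\omega([\eta,\chi],\xi)+\omega([\chi,\xi],\eta)=0. \tag{5.1}$$

LEMMA 5.1. *If $\xi\in\mathfrak g$ and $Y_\xi(0)=0$, then $X_\xi(0)=0$.*

Let $\mathcal I$ be the set of smooth functions vanishing along the curve $c(t)=(t,z_u(t),\zeta(t))$. For $F\in\mathcal I$, differentiation gives $(\hat Z_{u(t)}F)(c(t))=0$ a.e. Since $u$ is $\delta$-rich, for a dense set of $a$ the continuous function $(\hat Z_aF)(c(\cdot))$ vanishes on a dense set of times. By continuity, $\hat Z_aF\in\mathcal I$ for all $|a|<\delta$. Differentiating in $a$ and taking brackets, we see that $\hat{\mathcal L}$ preserves $\mathcal I$.

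The same density argument applied to (2.4) shows that the components of $r(t,z,a)-\rho(t,\zeta,a)$ belong to $\mathcal I$ for every $a$. So do their derivatives in $a$.

Put $x=X_\xi(0)$ and fix $j$. Take $\beta$ from (R2), and let $\bar r$ and $\bar\rho$ be $\partial_a^\beta r_j$ and $\partial_a^\beta\rho_j$ at $t=t_0$, $a=0$. For a quadratic form $f$ in $z_j$, (R1) provides $\eta\in\mathfrak g$ with $X_\eta=V^j_f+O(|z|^2)$. Since $Y_\xi(0)=0$,

$$0=\xi\eta(\bar r-\bar\rho)(0)=X_\xi X_\eta\bar r(0)=\partial_{z_j}\bar r(0)\,J\nabla f(x_j).$$

If $x_j\ne0$, then $J\nabla f(x_j)$ is an arbitrary vector of $E_j$, contrary to (R2). This proves Lemma 5.1.

We filter $\mathfrak g$ by order of vanishing, as in Guillemin and Sternberg (1964), and define

$$\begin{aligned}\mathfrak g_d&=\{\xi:X_\xi=O(|z|^d)\}, &\mathfrak n&=\{\xi:\omega(\xi,\mathfrak g)=0\},\\ \mathfrak r&=\{\eta:\omega(\eta,\mathfrak g_1)=0\}, &\mathcal R&=\{X_\eta(0):\eta\in\mathfrak r\}\subset E.\end{aligned}$$

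For $\eta,\eta'\in\mathfrak r$, put $\bar\omega(X_\eta(0),X_{\eta'}(0))=\omega(\eta,\eta')$. By the definition of $\mathfrak r$, this is a well-defined skew form on $\mathcal R$. Let $2s$ be its rank.

LEMMA 5.2. *We have $m\ge2M-s$.*

Let $W_d=\{Y_\xi(0):\xi\in\mathfrak g_d\}$, where $\mathfrak g_0=\mathfrak g$. By Lemma 5.1, $Y_\xi(0)\mapsto X_\xi(0)$ is a well-defined linear map $W_0\to E$ with kernel $W_1$. It is onto by (R1).

The space $P=\{Y_\eta(0):\eta\in\mathfrak r\}$ is the intersection of $W_0$ with the $\Omega$-orthogonal of $W_1$. Hence

$$\dim P\ge\dim W_0-\dim W_1=2M.$$

The restriction of $\Omega$ to $P$ is the pullback of $\bar\omega$ under the surjection $P\to\mathcal R$, so it has rank $2s$. Thus $P$ contains an isotropic subspace of dimension $\dim P-s$. This dimension is at most $m$, which proves Lemma 5.2.

Let $\mathcal U$ be the set of $j$ such that $x_i\ne0$ for some $x\in\mathcal R$ and some $i\preceq j$. The next lemma is the key step.

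LEMMA 5.3. *Let $j\in\mathcal U$, and let $f$ be a quadratic form in the $z_i$, $i\preceq j$. Then the linear map $T=V^j_f$ satisfies $T\mathcal R\subset\mathcal R$ and*

$$\bar\omega(Tx,x')+\bar\omega(x,Tx')=0\qquad(x,x'\in\mathcal R). \tag{5.2}$$

We construct an element of $\mathfrak n\cap\mathfrak g_1$ with linear part $T$, by descending from a higher order.

The subspaces $W_1\supset W_2\supset\cdots\supset W_{2m+2}$ of $R^{2m}$ cannot all be different. So $W_d=W_{d+1}$ for some $1\le d\le2m+1\le q$. Choose $\eta\in\mathfrak r$ such that $e=X_\eta(0)$ has $e_i\ne0$ for some $i\preceq j$. Then there is a homogeneous polynomial $F$ of degree $d+1$ in the $z_i$, $i\preceq j$, with $\partial_e^{\,d-1}F=f$.

By (R1) there is $\xi\in\mathfrak g_d$ with $X_\xi=V^j_F+O(|z|^{d+1})$. Since $W_d=W_{d+1}$, we may subtract an element of $\mathfrak g_{d+1}$ and assume that $Y_\xi(0)=0$. Hence $\xi\in\mathfrak n\cap\mathfrak g_d$.

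Next, we have

$$[\mathfrak r,\ \mathfrak n\cap\mathfrak g_l]\subset\mathfrak n\cap\mathfrak g_{l-1}\qquad(l\ge2). \tag{5.3}$$

Indeed, let $\eta'\in\mathfrak r$, $\xi'\in\mathfrak n\cap\mathfrak g_l$ and $\chi\in\mathfrak g$. Clearly $[\eta',\xi']\in\mathfrak g_{l-1}$. In (5.1) for $\xi',\eta',\chi$, the second term vanishes because $\xi'\in\mathfrak n$. The third vanishes because $[\chi,\xi']\in\mathfrak g_1$ and $\eta'\in\mathfrak r$. So the first vanishes too, which gives (5.3).

Bracketing with $\eta$ acts on the leading homogeneous part as $\partial_e$. Applying (5.3) $d-1$ times, we obtain

$$\theta=(\mathrm{ad}\,\eta)^{d-1}\xi\in\mathfrak n\cap\mathfrak g_1,\qquad X_\theta(z)=Tz+O(|z|^2).$$

Since $\theta\in\mathfrak n$, (5.1) yields

$$\omega([\chi,\theta],\chi')+\omega(\chi,[\chi',\theta])=0\qquad(\chi,\chi'\in\mathfrak g).$$

Taking $\chi\in\mathfrak r$ and $\chi'\in\mathfrak g_1$ shows that $[\chi,\theta]\in\mathfrak r$. Also $X_{[\chi,\theta]}(0)=TX_\chi(0)$, so $T\mathcal R\subset\mathcal R$. Taking $\chi,\chi'\in\mathfrak r$ gives (5.2). This proves Lemma 5.3.

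LEMMA 5.4. *We have $s\le\alpha$.*

Let $j\in\mathcal U$, and take $x\in\mathcal R$ with $x_i\ne0$ for some $i\preceq j$. As $f$ varies in Lemma 5.3, $Tx$ runs through $E_j$. Hence $\mathcal R=\bigoplus_{j\in\mathcal U}E_j$.

First let $f$ depend only on $z_j$. Then $T$ kills $E_l$ for $l\ne j$, and the vectors $Tx$, $x\in E_j$, span $E_j$ as $f$ varies. By (5.2), $\bar\omega(E_j,E_l)=0$ for distinct $j,l\in\mathcal U$.

Next suppose that $i\in\mathcal U$, $i\ne j$ and $i\preceq j$. Let $f$ be bilinear in $z_i$ and $z_j$. Then $T$ kills $E_j$, and the vectors $Tx$, $x\in E_i$, span $E_j$ as $f$ varies. By (5.2) with $x\in E_i$ and $x'\in E_j$, we get $\bar\omega(E_j,E_j)=0$.

It follows that $s\le\sum_{j\in I}m_j$, where

$$I=\{j\in\mathcal U:\ \text{no }i\in\mathcal U\setminus\{j\}\text{ satisfies }i\preceq j\}.$$

The set $I$ is free. Indeed, a path starting in $I$ stays in $\mathcal U$. If it had positive length and ended at $j\in I$, its last edge $i\to j$ would have $i\in\mathcal U\setminus\{j\}$, which is impossible. This proves Lemma 5.4.

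Lemmas 5.2 and 5.4 give $m\ge2M-\alpha$.

Finally, by (2.3) the optimality system of a representative with $m$ states is a smooth Hamiltonian system on $R^{2m}$. It satisfies (2.4) for every $\delta$-rich control when $\delta$ is small. Hence $\mu\ge2M-\alpha$. □

We close with an example in which the rank condition can be checked by hand.

EXAMPLE 5.5. Let all variables be scalar, and write $1,2$ for B, C.

$$\begin{array}{lll} P_B[u]: & Minimize: & \int_0^1(\frac12v_1^2+\frac14y_1^4+uy_1)\,dt\\ & subject\ to: & \dot y_1=v_1,\quad y_1(0)=0,\\[4pt] P_C[u,v_1]: & Minimize: & \int_0^1(\frac12v_2^2+\frac14y_2^4+v_1y_2)\,dt\\ & subject\ to: & \dot y_2=v_2,\quad y_2(0)=0.\end{array}$$

Each cost is strongly convex in its owner's control, so (A1) holds. Since $r_j=p_j$, (R2) holds.

Replace $p_2$ by $\pi=p_2-y_1$. This linear change of variables preserves triangularity. It gives $X=X^0+a\,\partial_{p_1}$, where

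$$X^0=p_1\partial_{y_1}+y_1^3\partial_{p_1}+y_1\partial_{y_2}+X',\qquad X'=\pi\partial_{y_2}+y_2^3\partial_\pi.$$

The algebra $\mathcal L$ contains $\partial_{p_1}$, and hence

$$[\partial_{p_1},X^0]=\partial_{y_1},\qquad[\partial_{y_1},[\partial_{y_1},X^0]]=6y_1\partial_{p_1},\qquad[y_1\partial_{p_1},X^0]=y_1\partial_{y_1}-p_1\partial_{p_1}.$$

Under bracketing with the last field, the four terms of $X^0$ are eigenvectors with eigenvalues $-2,4,1,0$. So the first three terms belong to $\mathcal L$, and $\mathcal L$ is stable under bracketing with $X'$.

Now $\partial_{y_2}=[\partial_{y_1},y_1\partial_{y_2}]\in\mathcal L$. The same computation with $X'$ shows that $\pi\partial_{y_2}$ and $y_2^3\partial_\pi$ belong to $\mathcal L$.

Under the Poisson bracket, $p$, $p^2$ and $y^4$ generate all polynomials in $(y,p)$. Indeed, brackets with $p$ give the lower powers of $y$, and brackets of $y^d$ with $p^2$ give all monomials of degree $d$. Moreover, $\{y^3,y^{d-1}p\}$ is a nonzero multiple of $y^{d+1}$.

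So $\mathcal L$ contains $V^1_f$ and $V^2_g$ for all polynomials $f(y_1,p_1)$ and $g(y_2,\pi)$. Bracketing $y_1\partial_{y_2}$ first with $V^1_f$ and then with $V^2_g$ gives $\pm V^2_F$, where $F=\partial_{p_1}f\cdot\partial_{y_2}g$. These fields span all triangular polynomial fields, and (R1) follows.

By Theorem 4.1, these two followers have a representative with three states and none with two. If the quartic terms are replaced by $\frac12y_j^2$, then two states suffice by Theorem 4.3.
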